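# Linear Discrepancy: The Exact Value for Totally Unimodular Matrices and a Counterexample to Spencer's Conjecture for General Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Doerr proved that a totally unimodular $m\times n$ matrix with $m\ge2$ has linear discrepancy at most $\min\{1-\frac1{n+1},1-\frac1m\}$. This is a special case of Spencer's conjecture $\operatorname{lindisc}(A)\le(1-\frac1{n+1})\operatorname{herdisc}(A)$.

We replace Doerr's bound by an exact formula for every non-zero totally unimodular matrix. We then disprove the conjecture for general matrices: for every sufficiently large $n$ there is an integer matrix $A$ with $n$ columns and
$$\operatorname{lindisc}(A)>\big(1-2^{-n^{1/85}}\big)\operatorname{herdisc}(A).$$
Thus no factor of the form $1-1/\mathrm{poly}(n)$ is valid for all matrices. Our examples are not $0,1$ matrices, and we do not decide the conjecture for hypergraphs.

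## 1 Introduction and Results

**1.1 Linear and Hereditary Discrepancy.** Let $A\in\mathbb R^{m\times n}$ and $p\in[0,1]^n$. Rounding $p$ to a $0,1$ vector perturbs $Ap$. The *linear discrepancy* measures how small this perturbation can be kept:
$$\operatorname{lindisc}(A,p):=\min_{z\in\{0,1\}^n}\|A(p-z)\|_\infty,\qquad \operatorname{lindisc}(A):=\max_{p\in[0,1]^n}\operatorname{lindisc}(A,p).$$
A *signing* of a set $S$ of columns is a vector $d\in\{-1,0,1\}^n$ with support $S$. The *hereditary discrepancy* $\operatorname{herdisc}(A)$ is the least $H$ such that every $S$ has a signing with $\|Ad\|_\infty\le H$. A matrix is *totally unimodular* if all its minors lie in $\{-1,0,1\}$. Non-zero matrices of this kind have hereditary discrepancy one [GH62].

**1.2 Previous Results.** Lovász, Spencer and Vesztergombi [LSV86] proved $\operatorname{lindisc}(A)\le\operatorname{herdisc}(A)$ by rounding one binary digit at a time. The conjectured sharp form is
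$$\operatorname{lindisc}(A)\le\Big(1-\frac1{n+1}\Big)\operatorname{herdisc}(A).\tag{1.1}$$
It goes back to [LSV86, Spe87], and is stated for arbitrary matrices in [Doe01] and for hypergraphs in [BH05]. The strongest general estimate we know of is Doerr's [Doe00]:
$$\operatorname{lindisc}(A)\le\Big(1-\frac1{2m}\Big)\operatorname{herdisc}(A).\tag{1.2}$$
Our starting point is the following case of (1.1).

**THEOREM 1.1.** (Doerr [Doe01, Doe04]) *If $A\in\mathbb R^{m\times n}$ is totally unimodular and $m\ge 2$, then $\operatorname{lindisc}(A)\le\min\{1-\frac1{n+1},1-\frac1m\}$.*

Doerr also characterized the matrices attaining $1-\frac1{n+1}$. Independently, Bohman and Holzman [BH05] proved (1.1) for hypergraphs of hereditary discrepancy one. We know of no earlier matrix violating (1.1).

**1.3 Our Contribution.** Let $\operatorname{cir}(A)$ be the largest $c\ge2$ such that $A$ has a $c\times(c-1)$ submatrix in which any $c-1$ rows are linearly independent. If there is no such submatrix, put $\operatorname{cir}(A):=2$.

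**THEOREM 1.2.** *Every non-zero totally unimodular matrix $A$ satisfies*
$$\operatorname{lindisc}(A)=1-\frac1{\operatorname{cir}(A)}.$$

For $m\ge2$ we have $\operatorname{cir}(A)\le\min\{\operatorname{rank}(A)+1,m\}$, so this contains Theorem 1.1. The case $\operatorname{cir}(A)=n+1$ recovers Doerr's characterization of the extremal matrices.

Our main result is that, without total unimodularity, (1.1) fails by a wide margin.

**THEOREM 1.3.** *For every sufficiently large $n$ there is an integer matrix $A$ with $n$ columns such that*
$$\operatorname{lindisc}(A)>\big(1-2^{-n^{1/85}}\big)\operatorname{herdisc}(A).$$

Let $1-\delta_n$ be the supremum of $\operatorname{lindisc}(A)/\operatorname{herdisc}(A)$ over all non-zero real matrices with $n$ columns. Given $A$ and a worst $p$, keep one row of largest error for each $z\in\{0,1\}^n$. This preserves the linear discrepancy and does not increase the hereditary discrepancy. Hence (1.2) applies with $m\le2^n$, and we obtain

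**COROLLARY 1.4.** *For all sufficiently large $n$, we have $2^{-n-1}\le\delta_n\le2^{-n^{1/85}}$.*

So $\delta_n=2^{-n^{\Theta(1)}}$, whereas (1.1) predicts $\delta_n=\frac1{n+1}$. We have not optimized the exponent. The construction uses entries of both signs and of many sizes, and it does not settle (1.1) for $0,1$ matrices.

## 2 Definitions and Notation

We write $[n]=\{1,\dots,n\}$, and $\{r\}$ for the fractional part of $r$. For a set $C$ of columns, $\mathbf 1_C$ is its indicator vector and $x(C):=\sum_{c\in C}x_c$. Rows are identified with linear forms. An ordered set of columns is signed *alternately* if its non-zero signs read $+1,-1,+1,\dots$. All partial sums then lie in $\{0,1\}$.

Besides Farkas' lemma we use two standard results.

- If $M$ is totally unimodular and $r$ is integral, then the polytope $\{x\mid Mx\le r\}$, if non-empty and bounded, has integral vertices [HK56].
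- The mean of $D$ independent uniform signs exceeds $\varepsilon$ in absolute value with probability at most $2\exp(-D\varepsilon^2/2)$ [Hoe63].

## 3 Totally Unimodular Matrices

Like [Doe01], we describe the admissible roundings by an integral polytope. We show that it is non-empty by examining minimal certificates of infeasibility, in the manner of Hoffman's circulation theorem.

*Proof of Theorem 1.2.* Put $c=\operatorname{cir}(A)$, let $a_1,\dots,a_m$ be the rows of $A$, and let $p\in[0,1]^n$. Write the system
$$0\le x_j\le1\quad(j\in[n]),\qquad \pm a_i\cdot x\le\Big\lfloor\pm a_i\cdot p+1-\frac1c\Big\rfloor\quad(i\in[m])$$
as $Mx\le r$. The matrix $M$ is totally unimodular. For the upper bound it therefore suffices to show that the system is feasible.

Suppose it is not. Then some extreme ray $y$ of the cone $\{y\ge0\mid y^TM=0\}$ has $y^Tr<0$. Its support is a minimal dependent set of rows of $M$, so by Cramer's rule we may take $y$ to be a $0,1$ vector. Thus
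$$y^T(r-Mp)=y^Tr\le-1.$$
The entries of $r-Mp$ are non-negative for the constraints $0\le x_j\le1$ and exceed $-\frac1c$ for the others. Hence the support contains $s>c$ rows of the form $\pm a_i$. As $s\ge3$, minimality shows that their indices $i$ are distinct.

Delete the columns $j$ for which one of the constraints $0\le x_j\le1$ is in the support. Any dependency among the $s$ shortened rows extends to a dependency on the whole support, which must be a multiple of $y$. So the shortened rows form a minimal dependent set. Choosing $s-1$ independent columns of these rows gives $\operatorname{cir}(A)\ge s$, a contradiction.

For the lower bound, first let $c=2$. Put $p_j=\frac12$ in one non-zero column and $p_j=0$ elsewhere. Then every rounding has error at least $\frac12$.

For $c\ge3$, let $A_{I,J}$ be a submatrix as in the definition of $\operatorname{cir}(A)$. By Cramer's rule there is a $y\in\{-1,1\}^I$ such that $a:=\sum_{i\in I}y_ia_i$ vanishes on $J$. For $j\notin J$ put $p_j=1$ if $a$ is positive in column $j$, and $p_j=0$ otherwise. Solve $y_i(A_{I,J}x)_i=-\frac1c$ for $c-1$ of the indices $i\in I$, and put $p_j=\{x_j\}$ for $j\in J$.

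For every $z\in\{0,1\}^n$, all $c$ numbers $y_i\,a_i\cdot(p-z)$, $i\in I$, are now congruent to $-\frac1c$ modulo $1$. Their sum is $a\cdot(p-z)\ge0$. So one of them is at least $1-\frac1c$. ∎

## 4 The Construction

**4.1 Outline.** One step of the rounding procedure of [LSV86] turns an error vector $w$ for $2p$ into an error vector $\frac12(w\pm d)$ for $p$, where $d$ is a suitable signing. A row with value $\tau$ on $w$ and value $1$ on $\pm d$ has value $\frac12(1+\tau)$ on the new vector. We want to repeat this gain $k$ times with polynomially many columns. There are two obstacles.

First, the row must be raised to $1$ on one signing without exceeding $1$ on the others. For this we add *registers*, in which a signing can record which row it serves.

Second, a rounding of $p$ need not come from this procedure. For this we add *testers*. Every rounding must spell out, in a tester, a proof that some row is large on it. Any local mistake in that proof makes another row large. Verifying a computation by local checks on its transcript is the idea of [Coo71]. A proof concerns only the columns on which one row depends, so the testers do not grow from step to step.

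Throughout, $k$ is sufficiently large, and
$$q=k^3,\quad B=11q,\quad\eta=k^{-5},\quad\gamma=k^{-9},\quad\omega=k^{-27},\quad L=k^{62},\quad\tau_t=1-(2/3)^t.$$
Let $N\in\{k^9,k^9+1\}$ be odd, and let $Q$ be the power of $3$ with $3k<Q\le9k$.

**4.2 The Columns.** A *dial* consists of $k^{28}$ *pairs* of columns $(c_i,c_i')$. Its value at $x$ is
$$\sum_{i=1}^{k^{28}}\omega(1-\omega)^{i-1}(x_{c_i}-x_{c_i'}).$$
A *register* $\Psi$ consists of $k^{32}$ dials, and $\Psi(x)\in\mathbb R^{k^{32}}$ is the vector of their values.

The set $V_0$ consists of a *clock* $C_0$ of $2Q$ columns and, for each $t\in[k]$, three registers *of level $t$*. The clock and the pairs are called *cells*. A signing $d$ is *balanced* if $|d(C)|\le1$ for every cell $C$.

**LEMMA 4.1.** *Let $S$ be a set of columns of a register $\Psi$.*

(i) *$S$ has a balanced signing $d$ with $\|\Psi(d)\|_2\le\gamma/(2k)$.*

(ii) *If $S$ meets every pair of $\Psi$ and $\|y\|_2\le1$, then $S$ has a balanced signing $d$ with $\|\Psi(d)-y\|_2\le2^{-k-1}$.*

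*Proof.* Treat each dial separately, with target $0$ in (i) and the corresponding entry of $y$ in (ii). Put $\omega_i=\omega(1-\omega)^{i-1}$. If $S$ meets the $i$-th pair, a balanced signing of this pair contributes $\pm\omega_i$ or $\pm2\omega_i$, and the sign is ours to choose. Go through the pairs in order, always moving towards the target.

In (i) the distance to the target never exceeds $2\omega$, and $2\omega k^{16}\le\gamma/(2k)$. In (ii), by induction, the distance after $i$ pairs is at most
$$\max\{(1-\omega)^{i-1}-\omega_i,\ 2\omega_i\}=(1-\omega)^i.$$
The final Euclidean error is thus at most $k^{16}\exp(-k)\le2^{-k-1}$. ∎

For $t\in[k]$ let $V_t=V_{t-1}\cup T_t$, where the *tester* $T_t$ consists of the following new columns.

- A *ruler* of $N-1$ columns, with partial sums $\sigma_0=0,\sigma_1,\dots,\sigma_{N-1}$. The linear forms $\mu=\sigma_i-\sigma_j$, $i\ne j$, are called *orientations*.
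- For each orientation, a *panel*. It consists of one column $g$ and $k^{64}$ *triangles* of three columns each.

If $x_0,x_1,x_2$ are the entries of $x$ on a triangle, its *sides* are
$$\xi_0=x_0+x_2,\qquad\xi_1=x_1+x_2,\qquad\xi_*=x_0+x_1.$$
We have $|V_0|=2Q+6k^{61}$ and $|T_t|\le4k^{82}$. Hence $|V_k|\le k^{84}$.

**4.3 The Vectors to be Rounded.** For $0\le t\le k$ define $p^{(t)}\in(0,1)^{V_t}$ as follows.

- On the clock, all entries are $\{2^{k-t}/Q\}$.
- On the pairs, $p^{(0)}$ is $\frac13$.
- On $T_t$, the vector $p^{(t)}$ is $\frac{N-1}{2N}$ on the ruler, $\frac12-\eta$ on each column $g$, and $(\frac34,\frac34,\frac34-2\eta)$ on each triangle.
- For $c\in V_{t-1}\setminus C_0$, put $p^{(t)}_c=\frac12p^{(t-1)}_c$ if $p_c^{(t-1)}\ge\frac12$, and $p^{(t)}_c=\frac12(p^{(t-1)}_c+1)$ otherwise.

Then $2p^{(t)}\equiv p^{(t-1)}\pmod1$ on $V_{t-1}$. Outside the clock all entries lie in $[\frac14,\frac34]$. Therefore
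$$\text{every entry of every }p^{(t)}\text{ has distance at least }1/Q\text{ from }\mathbb Z.\tag{4.1}$$

Let $E_t=\{p^{(t)}-z\mid z\in\{0,1\}^{V_t}\}$. For $S\subseteq V_k$ and $t\in[k]$, the *parent* $w_t(S)$ is the unique $w\in E_{t-1}$ with
$$w\equiv2p^{(t)}-\mathbf 1_S\pmod 2\quad\text{on }V_{t-1}.$$
For a signing $x$ of $S$, its *child* at level $t$ is $u=\frac12(w_t(S)+x)$, restricted to $V_{t-1}$. Since $u\equiv p^{(t)}\pmod1$ and $\|u\|_\infty<1$, we have
$$u_c\in\{p^{(t)}_c,\ p^{(t)}_c-1\}\qquad(c\in V_{t-1}).\tag{4.2}$$

We say that $S$ has *type $t$* if it meets every pair in $V_0$ and $|w_t(S)(C_0)|\le1$.

**LEMMA 4.2.** *A set $S$ has at most one type. If it does not have type $t$, then $|w_t(S)(C)|\ge\frac43$ for some cell $C$ which is the clock or is disjoint from $S$.*

*Proof.* On a cell $C$ the vector $p^{(t)}$ is constant. Let $\alpha\in(-\frac12,\frac12)$ be congruent to this constant modulo $1$. The parent equals $2\alpha$ on $C\setminus S$ and $2\alpha-\operatorname{sgn}\alpha$ on $C\cap S$. Hence
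$$|w_t(S)(C)|=\big|\,2|\alpha||C|-|S\cap C|\,\big|.$$
For a pair we have $|\alpha|=\frac13$, so a pair disjoint from $S$ gives $\frac43$.

For the clock we get the integer $|4m_t-|S\cap C_0||$, where $m_t=Q|\alpha|\equiv\pm2^{k-t}\pmod Q$. If it exceeds $1$, it is at least $2$. The order of $4$ modulo $Q$ is $Q/3>k$, so $m_1,\dots,m_k$ are distinct. Thus this integer is at most $1$ for at most one $t$. ∎

**4.4 The Rows.** We define families $R_t$ of linear forms on $\mathbb R^{V_t}$, starting with $R_0=\{0\}$. Forms constructed in different ways count as different members. For $t\ge1$, the family $R_t$ consists of the *extensions* and the *checks* of level $t$, defined below. We maintain two properties.

(a) $|R_t|\le2^{9kt}$.

(b) A check has coefficients of absolute value at most $2$. It depends on at most one register, and on at most $N+2q+1$ columns outside $V_0$.

An extension of level $t$ will be a member of $R_{t-1}$ plus a form $\psi_t$ on a single register of level $t$, with coefficients in $[-1,1]$. Thus every $\varphi\in R_t$ can be written as
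$$\varphi=\rho+\psi_{t_0+1}+\dots+\psi_t,\tag{4.3}$$
where $\rho$ is a check of level $t_0$, or $\rho=0$ and $t_0=0$. By (b), such a form has coefficients in $[-3,3]$ and depends on at most $L$ columns.

Suppose now that $R_{t-1}$ has been defined.

*Extensions.* Choose unit vectors $y_{\varphi,j}\in\mathbb R^{k^{32}}$, for $\varphi\in R_{t-1}$ and $j\in[k^{10}]$, such that
$$\sum_jy_{\varphi,j}=0,\qquad|\langle y_{\varphi,j},y_{\varphi',j'}\rangle|\le\gamma/2\quad\text{for }(\varphi,j)\ne(\varphi',j').\tag{4.4}$$
To obtain them, assign to each $\varphi$ an independent normalized random sign vector in dimension $k^{22}$. A given inner product exceeds $\gamma/2$ in absolute value with probability at most $2\exp(-k^4/8)$. By (a), there is a choice in which none does. Now take tensor products with the $k^{10}$ vertices of a regular simplex centered at $0$, given as unit vectors in $\mathbb R^{k^{10}}$.

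By (b) and (4.3), each $\varphi\in R_{t-1}$ depends on at most one register of level $t$. Fix two registers $\Psi_\varphi^{+},\Psi_\varphi^{-}$ of level $t$ on which it does not depend. The extensions are
$$\varphi^{\varepsilon,j}(x):=\varphi(x)+2\langle y_{\varphi,j},\Psi_\varphi^\varepsilon(x)\rangle\qquad(\varphi\in R_{t-1},\ \varepsilon=\pm1,\ j\in[k^{10}]).$$

*Messages.* A *claim* of level $t$ is an inequality $\lambda(x)\ge\theta$ of one of two kinds:

- a *row claim* $\varphi^{\varepsilon,j}(x)\ge\tau_t$;
- a *cell claim* $\kappa x(C)\ge\frac e2+\frac35$, specified by a cell $C$, a sign $\kappa$ and $e\in\{-1,0,1\}$.

By (a) there are at most $2^{b_t}$ claims, where $b_t=9k(t-1)+k$.

For each claim fix a list $c_1,\dots,c_\ell\in V_{t-1}$ of the columns on which $\lambda$ depends. Here $1\le\ell\le L$. A *message* is a claim together with numbers $s_1,\dots,s_{\ell-1}\in4^{-k}\mathbb Z\cap[-2^k,2^k)$. Put $s_0=0$ and $s_\ell=\theta$. The message *certifies* $x$ if
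$$s_i-s_{i-1}\le\lambda_{c_i}x_{c_i}\qquad\text{for all }i\in[\ell].\tag{4.5}$$
In this case $\lambda(x)\ge\theta$. Conversely,
$$\text{if }\|x\|_\infty\le1\text{ and }\lambda(x)\ge\theta+2^{-k},\text{ then some message with this claim certifies }x.\tag{4.6}$$
Indeed, round each of the first $\ell-1$ terms $\lambda_{c_i}x_{c_i}$ down to a multiple of $4^{-k}$, and take partial sums. These have absolute value at most $4L<2^k$, and the total loss is at most $L4^{-k}\le2^{-k}$.

We encode messages by strings of $k^{64}$ bits. A first field of $b_t$ bits names the claim through a fixed surjection. Each of $s_1,\dots,s_{\ell-1}$ has a field of $3k+1$ bits, and the remaining bits are ignored. Every string encodes a message, and every message is encoded by some string.

*Tests.* Fix an orientation $\mu$ of $T_t$ and identify the triangles of its panel with the bit positions. For a non-empty set $I$ of positions and $\beta\in\{0,1\}^I$ put
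$$\chi_\beta(x):=\sum_{i\in I}\big(\xi^{(i)}_{\beta_i}-1\big)-(|I|-1)(1-x_g),$$
where $\xi^{(i)}$ denotes the sides of triangle $i$. The *tests* of the panel are the following affine functions.

**(T1)** The function $-x_g$ and, for each triangle,
$$\xi_*-1-x_g,\qquad-\xi_*-x_g,\qquad-\xi_0-1+x_g,\qquad-\xi_1-1+x_g.$$

**(T2)** For each assignment $\beta$ to the first field which names a cell claim $(C,\kappa,e)$, the function
$$\kappa x(C)-1+(1-e)\chi_\beta(x).$$

**(T3)** Choose an assignment to the first field and an index $i\in[\ell]$ for the claim it names. Extend it to an assignment $\beta$ which also covers the fields of $s_{i-1}$ and $s_i$ (there are none for $s_0$ and $s_\ell$). Let $c=c_i$. For each $r\in\{p^{(t)}_c,p^{(t)}_c-1\}$ with $s_i-s_{i-1}>\lambda_cr$, include
$$\kappa x_c-1+(1-e)\chi_\beta(x),\qquad\text{where }\kappa=\operatorname{sgn}r,\quad e=\lfloor2|r|\rfloor-1\in\{-1,0\}.$$

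Each $\beta$ used here has at most $b_t+6k+2\le q$ positions. Hence the absolute values of the coefficients of a test, including its constant term, sum to at most $2Q+1+10q\le B$.

*Checks.* For each orientation $\mu$ of $T_t$ and each test $f$ of its panel, we have the check
$$\rho:=(1-\gamma)\Big(\mu+\frac{f+f(0)(\mu-1)}B\Big).\tag{4.7}$$
The constant terms cancel, so $\rho$ is linear. It satisfies (b), because outside its panel a test involves at most one cell or one column. The number of checks is at most
$$N^2\big(1+4k^{64}+2^{b_t}+2L\cdot2^{b_t+6k+2}\big)\le2^{b_t+7k}.$$
So $|R_t|\le2^{b_t+8k}=2^{9kt}$, which is (a).

This completes the recursion. Let $A_k$ be the matrix with column set $V_k$ and rows $R_k$.

## 5 The Linear Discrepancy

**LEMMA 5.1.** *For $0\le t\le k$ and every $v\in E_t$ there is a $\varphi\in R_t$ with $\varphi(v)\ge\tau_t$. In particular, $\operatorname{lindisc}(A_k)\ge1-(2/3)^k$.*

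*Proof.* The case $t=0$ is trivial. Let $t\ge1$. We may assume that $\rho(v)<1$ for all checks $\rho$ of level $t$.

As $(N-1)/2$ is coprime to $N$, the partial sums $\sigma_0(v),\dots,\sigma_{N-1}(v)$ on the ruler of $T_t$ are distinct multiples of $1/N$. So some orientation has $\mu(v)\ge1-1/N$. We work in its panel. For a test $f$ and its check $\rho$,
$$\frac{\rho(v)}{1-\gamma}=1+\frac{f(v)}B+(\mu(v)-1)\Big(1+\frac{f(0)}B\Big)\ge1+\frac{f(v)}B-2\gamma.$$
Since $\eta/B\ge4\gamma$, a value $f(v)\ge\eta$ would give $\rho(v)\ge(1-\gamma)(1+2\gamma)\ge1$. Therefore
$$f(v)<\eta\quad\text{for every test }f\text{ of the panel.}\tag{5.1}$$

We first read a message from $v$. The test $-x_g$ forces $v_g=\frac12-\eta$. In each triangle, the other tests (T1) now exclude
$$\xi_*=\tfrac32,\qquad\xi_*=-\tfrac12,\qquad\xi_0=-\tfrac12-2\eta,\qquad\xi_1=-\tfrac12-2\eta,$$
as each of these would give a test the value $\eta$. Hence columns $0$ and $1$ of the triangle are rounded in opposite directions. Column $2$ is rounded in the same direction as exactly one of them, and this direction must be downwards. So exactly one of $\xi_0,\xi_1$ equals $\frac32-2\eta$. Take its index as the bit of the triangle.

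We obtain a string, and thus a message. Every restriction $\beta$ of this string to a non-empty set $I$ of at most $q$ positions satisfies
$$\chi_\beta(v)=|I|\big(\tfrac12-2\eta\big)-(|I|-1)\big(\tfrac12+\eta\big)\ge\tfrac12-3q\eta.$$

Suppose that the message violates (4.5) for $v$ at some index $i$. The corresponding test (T3), with $c=c_i$ and $r=v_c$, has value at least
$$|r|-\frac{1+e}2-6q\eta=\frac{\{2|r|\}}2-6q\eta\ge\frac1{2Q}-6q\eta\ge\eta.$$
Here we used $2r\equiv p_c^{(t-1)}\pmod1$ and (4.1). This contradicts (5.1). So the message certifies $v$, and $v$ satisfies its claim.

If this were a cell claim, the corresponding test (T2) would have value at least
$$\frac e2+\frac35-1+\frac{1-e}2-6q\eta=\frac1{10}-6q\eta\ge\eta,$$
again contradicting (5.1). Hence it is a row claim, and some extension has value at least $\tau_t$ on $v$. ∎

## 6 The Hereditary Discrepancy

**6.1 Faithful Signings.** A signing $x$ *displays* a string $\beta$ on a panel if $x_g\in\{0,1\}$ and the following holds in each triangle $i$. One side, called *long*, lies in $[-1,2]$, and the other two lie in $\{0,1\}$. The long side is $\xi_*$ if $x_g=1$, and $\xi_{\beta_i}$ if $x_g=0$.

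**LEMMA 6.1.** *Every subset of a panel can be signed so as to display any prescribed string.*

*Proof.* Give $g$ the sign $+1$ if it is present. This determines the long sides. In a triangle, let $o$ be the column which is not on the long side. Use the sign $+1$ throughout, with two exceptions:

- If exactly $o$ and one other column are present, give the other column the sign $-1$.
- If all three columns are present, give $o$ the sign $-1$.

In all cases the two sides containing $o$ lie in $\{0,1\}$, and the third lies in $[-1,2]$. ∎

A balanced signing $d$ of $S\subseteq V_k$ is *faithful at level $t$* if it signs the ruler of $T_t$ alternately and has the following property. Whenever $x\in\{d,-d\}$ and an orientation $\mu$ of $T_t$ satisfy $\mu(x)=1$, the vector $x$ displays on the panel of $\mu$ a string such that

(F1) its message certifies the child of $x$ at level $t$;

(F2) if its claim is a cell claim $(C,\kappa,e)$, then $\kappa x(C)=e$.

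**LEMMA 6.2.** *If $d$ is faithful at level $t$, then $|\rho(d)|\le1-\gamma$ for every check $\rho$ of level $t$.*

*Proof.* Let $\rho$ come from $\mu$ and $f$ as in (4.7). We have $\mu(d)\in\{-1,0,1\}$. If $\mu(d)=0$, then
$$|\rho(d)|=(1-\gamma)|f(d)-f(0)|/B\le1-\gamma.$$
Otherwise choose $x=\pm d$ with $\mu(x)=1$. Then $\rho(x)=(1-\gamma)(1+f(x)/B)$ and $f(x)\ge-B$. So it suffices to show $f(x)\le0$.

For (T1) this follows directly from the definition of displaying. That definition also gives $\chi_\beta(x)\le1$, and $\chi_\beta(x)\le0$ unless the displayed string extends $\beta$. If it does not extend $\beta$, the tests (T2) and (T3) are non-positive, because $\kappa x(C)\le1$ and $\kappa x_c\le1$.

Suppose then that the displayed string extends $\beta$. For (T2), property (F2) gives $f(x)\le e-1+(1-e)=0$.

For (T3), let $w$ be the parent and $u$ the child of $x$. By (F1), we have $\lambda_cu_c\ge s_i-s_{i-1}>\lambda_cr$. Thus $u_c\ne r$, and (4.2) gives $u_c=r-\kappa$. Consequently
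$$\kappa x_c=\kappa(2u_c-w_c)=2|r|-2-\kappa w_c<2|r|-1.$$
As $\kappa x_c$ is an integer, it is at most $e$. Again $f(x)\le0$. ∎

**6.2 Signing an Arbitrary Set.**

**LEMMA 6.3.** $\operatorname{herdisc}(A_k)\le1+k2^{-k}$.

*Proof.* Let $S\subseteq V_k$. We start with any signing $d$ of $S$ and modify it in three steps.

*Step 1.* Sign the clock alternately. If $S$ has a type, sign all registers by Lemma 4.1(ii) with target $0$. Otherwise sign them by Lemma 4.1(i).

*Step 2.* Consider each level $t'$ which is not the type of $S$. By Lemma 4.2 there are a cell $C$ and a sign $\kappa$ with $\kappa w_{t'}(S)(C)\ge\frac43$, where $C$ is the clock or is disjoint from $S$. For $x=\pm d$ put $e=\kappa x(C)$. The child $u$ of $x$ at level $t'$ satisfies $\kappa u(C)\ge\frac e2+\frac23$. By (4.6), a message with the cell claim $(C,\kappa,e)$ certifies $u$.

Sign the ruler of $T_{t'}$ alternately, and display these messages by Lemma 6.1. This is possible since on each panel at most one of $d,-d$ has to display anything. Now $d$ is faithful at level $t'$. The messages depend only on $S$ and on the signs of the clock, so Step 3 will not affect this.

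If $S$ has no type, we are finished. By (4.3) and Lemma 6.2, every row has absolute value at most $1-\gamma+k\cdot\gamma/k=1$ on $d$.

*Step 3.* Let $S$ have type $t$, and put $w=w_t(S)$. By Lemma 5.1 there is a $\varphi\in R_{t-1}$ with $\varphi(w)\ge\tau_{t-1}$. Since $d$ is faithful at all levels below $t$, Lemma 6.2 and (4.3) give
$$|\varphi(d)|\le1-\gamma+k2^{-k}\le1.$$
For $\varepsilon=\pm1$, use (4.4) to choose $j_\varepsilon$ with $\langle y_{\varphi,j_\varepsilon},\Psi_\varphi^\varepsilon(w)\rangle\ge0$. By Lemma 4.1(ii) we can sign the register $\Psi_\varphi^\varepsilon$ anew so that
$$\Big\|\Psi_\varphi^\varepsilon(\varepsilon d)-\frac{1-\varphi(\varepsilon d)}2\,y_{\varphi,j_\varepsilon}\Big\|_2\le2^{-k-1}.\tag{6.1}$$
This leaves $\varphi(d)$ unchanged, as $\varphi$ depends on neither of the two registers.

The extension $\varphi^{\varepsilon,j_\varepsilon}$ is now at least $\tau_{t-1}$ on $w$ and at least $1-2^{-k}$ on $\varepsilon d$. On the child of $\varepsilon d$ at level $t$ it is therefore at least
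$$\tfrac12\big(\tau_{t-1}+1-2^{-k}\big)=\tau_t+\tfrac14(2/3)^t-2^{-k-1}\ge\tau_t+2^{-k}.$$
By (4.6), a message with a row claim certifies this child. The children do not depend on the signs in $T_t$. So we can sign $T_t$ as in Step 2, and $d$ becomes faithful at every level.

*The bound.* Let $\tilde\varphi=\rho+\psi_{t_0+1}+\dots+\psi_k$ be any row of $A_k$. We have $|\rho(d)|\le1-\gamma$. Each summand $\psi_{t'}$ whose register was not changed in Step 3 contributes at most $2^{-k}$ in absolute value. Hence we may assume that $\psi_t$ occurs and uses one of the registers $\Psi_\varphi^\varepsilon$. Then
$$\psi_t=2\langle y_{\varphi',j},\Psi_\varphi^\varepsilon(\cdot)\rangle\quad\text{for some }j,\qquad\text{where }\varphi'=\rho+\psi_{t_0+1}+\dots+\psi_{t-1}\in R_{t-1}.$$
By (6.1), the value $\psi_t(\varepsilon d)$ is within $2^{-k}$ of
$$(1-\varphi(\varepsilon d))\,\langle y_{\varphi',j},y_{\varphi,j_\varepsilon}\rangle.$$
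If $(\varphi',j)=(\varphi,j_\varepsilon)$, then $(\varphi'+\psi_t)(\varepsilon d)$ is within $2^{-k}$ of $1$. Otherwise (4.4) gives $|\psi_t(d)|\le\gamma+2^{-k}$. In both cases $|\tilde\varphi(d)|\le1+k2^{-k}$. ∎

*Proof of Theorem 1.3.* Let $n$ be large and put $k=\lfloor n^{1/84}\rfloor$. Add zero columns to $A_k$ until it has $n$ columns. This changes neither discrepancy. By Lemmas 5.1 and 6.3,
$$\frac{\operatorname{lindisc}(A_k)}{\operatorname{herdisc}(A_k)}\ge\frac{1-(2/3)^k}{1+k2^{-k}}\ge1-2(2/3)^k>1-2^{-n^{1/85}}.$$
Both discrepancies are continuous in the entries and positively homogeneous. The strict inequality therefore survives if we pass to a nearby rational matrix and clear denominators. ∎
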